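# UNIFORM POSTERIOR ROBUSTNESS IN LOCATION MODELS: WHICH LIKELIHOODS, AND AT WHAT SAMPLE SIZE?

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X_1,\dots,X_n$ be iid with density $f(x-\theta)$, and let the logarithm of the prior density range over the $K$-Lipschitz functions. Let $D_n$ be the largest range of a posterior probability, over all hypotheses and all possible data. DasGupta and Mukhopadhyay showed that $D_n=O(n^{-1/2})$ when $f$ is normal. We ask which other likelihoods give such a guarantee, and how many observations it takes.

On the line we answer this without assuming differentiability. If $f$ is not monotone on its support, then $\sqrt n\,D_n\to K\sqrt{2/(\pi J)}$. Here $J$ is the least observed information per observation, and it has an explicit formula. If $f$ is monotone, then $nD_n\to 2K/(e\lambda)$, where $\lambda$ is the least absolute slope of $\log f$. Log-concavity is neither necessary nor sufficient for $J>0$.

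Protection against all data takes asymptotically $I/J$ times as many observations as protection against likely data, $I$ being the Fisher information. This factor equals one only in the normal and log-gamma models.

The formula for the limit extends to higher dimensions under a Lipschitz condition, which admits densities with nonconvex level sets. Some such condition is needed: there is a bivariate model with $J>0$ in which $D_n$ does not tend to zero.

Key words: Posterior robustness, Sample size, Observed information, Log-gamma, Contraction, Nonregular.

AMS Classification: 62F15, 62F35, 60E15.

## 1 Introduction

### 1.1 The general goal

DasGupta and Mukhopadhyay (1992) proposed choosing the sample size so that posterior robustness is assured before the data are seen. They call the assurance *subuniform* if it covers a set of likely data, and *uniform* if it covers all data. They obtain uniform robustness of posterior probabilities in two models. For a normal mean and priors with bounded logarithmic gradient, the rate is $n^{-1/2}$ (their Theorem 12). For $U[0,\theta]$ and Pareto priors, it is $n^{-1}$ (their Theorem 8).

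Both models have a sufficient statistic, so the likelihood has essentially the same shape for every sample. In other models the shape depends on the configuration of the data, and a uniform guarantee must cover the worst configuration. We want to know when this is possible and what it costs.

Throughout, $f$ is a bounded density on $\mathbb R^p$ that tends to zero at infinity. It is positive and continuous on an open convex set and zero elsewhere. Put
$$\rho(t)=-\log f(-t),\qquad S=\{\rho<\infty\},\qquad V_x(\theta)=\sum_{i=1}^n\rho(\theta-x_i).$$
A sample $x$ is *possible* if $V_x$ is finite somewhere. Then $\mu_x$ denotes the probability measure with density proportional to $e^{-V_x}$.

For a probability measure $\mu$, let $\mu^g$ be the probability measure proportional to $e^g\mu$. Define
$$\Delta_K(\mu)=\sup_{g_0,g_1}\ \sup_B\,|\mu^{g_0}(B)-\mu^{g_1}(B)|,\qquad D_n=\sup_{x\ \rm possible}\Delta_K(\mu_x),$$
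where $g_0,g_1$ are bounded and $K$-Lipschitz, and $K>0$. The truncations $\max(g,-M)$ and $\min(g,M-K|\theta|)$ show that the value is the same if $e^{g_0},e^{g_1}$ range over proper priors with $K$-Lipschitz logarithm. Finally, let
$$\kappa(j)=K\sqrt{\frac{2}{\pi j}},\qquad \kappa(0)=\infty .$$

### 1.2 An illustrative example

Let $f$ be logistic and $n$ even. If half the observations equal $M$ and half equal $-M$, the likelihood is nearly flat on most of $(-M,M)$. Letting $M\to\infty$ gives $D_n=1$.

One might conclude that $\rho''$ must be bounded away from zero. Consider, however, a gamma density of shape 3 with unknown location. Up to a reflection and a constant, $\rho(t)=t-2\log t$, so $\inf\rho''=0$. But
$$\rho''+\rho'=\tfrac12+2\left(\tfrac1t-\tfrac12\right)^2\ge\tfrac12 .$$
Summing over the observations, $V_x''\ge n/2$ wherever $V_x'=0$, whatever the data.

Theorem 2 turns this into $D_n\le K/\sqrt{n/2-1}$ and $\sqrt n\,D_n\to 2K/\sqrt\pi$. For $K=1$, a sample of size 202 therefore confines every posterior probability to a range of at most $0.1$, for all data. The asymptotic formula gives about 127. The corresponding figure for likely data is about 64.

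### 1.3 Overview

Diaconis and Freedman (1990) prove posterior concentration for all data in the multinomial model. For uniform approximation of posteriors, see also Mukhopadhyay and DasGupta (1997). Smith and Rigat (2008) and Ley, Reinert and Swan (2017) bound the effect of the prior in terms of the posterior actually obtained. For strongly log-concave $f$, the bound $D_n=O(n^{-1/2})$ is a routine consequence of the inequality of Brascamp and Lieb (1976). We know of no earlier necessary and sufficient condition for this rate, and no evaluation of the limit for general $f$.

Uniform robustness forces every likelihood to be unimodal. The mechanism is competition between two modes, as in Freedman and Diaconis (1982). Models in which every likelihood is unimodal were studied by Johansen (1972), who showed how a cone of quasiconvex functions is made convex by a change of variable; see also Barczy and Páles (2022). The second step of Theorem 1 is a translation invariant form of that idea.

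Our comparison with the log-gamma model is an analogue of the contraction theorem of Caffarelli (2000). The multivariate argument uses the displacement convexity of McCann (1997). Exact Brunn–Minkowski inequalities for curves of the kind used there are studied, on surfaces, by Assouline (2022). We need only an approximate one.

### 1.4 Outline

Section 2 finds the possible shapes of a uniformly robust density on the line. It then gives the sample size in the nonmonotone case and compares it with the subuniform one. Section 3 treats monotone densities, and Section 4 treats higher dimensions. Section 5 is a summary. The lemmas are stated for general $p$.

## 2 The univariate case

Differential inequalities for $\rho$ are meant in the sense of distributions on $S$.

### 2.1 The possible shapes

**Theorem 1** *Let $p=1$ and $\liminf D_n=0$. Then either $\rho$ is monotone on $S$, or $\rho''-c\rho'\ge0$ for some real $c$.*

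**Discussion.** For $c=0$ the second alternative is log-concavity. For $c\ne0$ it says that $\rho$ is a convex function of $e^{ct}$. The monotone alternative arises in the proof as the case $c=\pm\infty$.

**Lemma 1**

a. *If $\nu$ is the image of $\mu$ under a 1-Lipschitz map, then $\Delta_K(\nu)\le\Delta_K(\mu)$.*

b. *If two sets at distance at least $r$ each have $\mu$-measure at least $1/4$, then $\Delta_K(\mu)\ge\min(Kr,1)/20$.*

c. *If $\mathrm{Var}_\mu\,u\le C\,E_\mu|\nabla u|^2$ for all bounded Lipschitz $u$, then $\Delta_K(\mu)\le K\sqrt C$.*

**Proof:** a. If $T$ is the map, then $\nu^g$ is the image of $\mu^{g\circ T}$.

b. Let $A$ be one of the sets, $g=\min(K\,\mathrm{dist}(\cdot,A),1)$ and $a=\min(Kr,1)$. Then $\mu^g(A)\le\mu(A)/(1+a/4)$, so $\mu(A)-\mu^g(A)\ge a/20$.

c. Let $u_i$ be $e^{g_i/2}$, normalized in $L^2(\mu)$. The angle $\alpha_i$ between $u_i$ and $1$ satisfies $\sin^2\alpha_i=\mathrm{Var}\,u_i\le CK^2/4$. The variational distance is at most $\frac12\|u_0-u_1\|\,\|u_0+u_1\|$. This is the sine of the angle between $u_0$ and $u_1$, which is at most $\sin\alpha_0+\sin\alpha_1$. ∎

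For a sample $y$ of size $N$, put $L_y=V_y/N$, and let $y^{(n)}$ be its periodic extension to length $n$. Say that $\theta_1$ *beats* a Borel set $U$ for $y$ if $L_y(\theta_1)<\inf_U L_y$.

**Lemma 2** *Suppose $\theta_1$ beats $U$ for both $y$ and $z$, where $y=z$ is allowed. Then $y^{(n)}$ and $z^{(n)}$ are joined by a path of possible samples $x$ along which $\mu_x$ is continuous in variation and $\mu_x(U)\le Ce^{-\eta n}$. The constants $C,\eta>0$ do not depend on $n$.*

**Proof:** Add a constant so that $\rho\ge0$. Choose a closed ball $W$ about $\theta_1$ and positive numbers $a,b,\eta$ such that
$$L_y\le a,\quad L_z\le b\ \text{ on }W,\qquad L_y\ge a+\eta,\quad L_z\ge b+\eta\ \text{ on }U.$$
As $S$ is convex, $\rho(\theta-\xi)$ is bounded for $\theta\in W$ and $\xi$ in the convex hull of the entries of $y$ and $z$.

Move the coordinates of $y^{(n)}$ to those of $z^{(n)}$ in order, one at a time, along segments. At each moment there are $k$ consecutive entries of $y^{(n)}$, $n-k-1$ consecutive entries of $z^{(n)}$, and one moving entry $\xi$. With $s=ka+(n-k)b$,
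$$V_x\le s+O(1)\ \text{ on }W,\qquad V_x\ge s+n\eta-O(1)+\rho(\cdot-\xi)\ \text{ on }U.$$
Integration gives the bound. Continuity holds because $f$ is bounded and translation is continuous in $L^1$. ∎

**Proof of Theorem 1:**

*Step 1. Every $L_y$ is quasiconvex.* Otherwise there are $\theta_1<\theta_2$ and a compact interval $U=[u_1,u_2]$ of positive length, strictly between them, such that both points beat $U$ for $y$. Let $d=u_1-\theta_1$.

The function $M(a)=\inf_{s\ge a}\rho(s)$ is nondecreasing, is finite somewhere, and tends to infinity. Hence $M(a)<M(a+d)$ for some $a$. Pick $t\ge a$ with $\rho(t)<M(a+d)\le M(t+d)$. Then $\theta_1$ beats $[u_1,\infty)$ for the one point sample $z_-=\theta_1-t$. In the same way, $\theta_2$ beats $(-\infty,u_2]$ for a one point sample $z_+$.

Join $z_-^{(n)}$ to $y^{(n)}$, and $y^{(n)}$ to $z_+^{(n)}$, by Lemma 2. The mass to the left of $U$ passes continuously from $1-o(1)$ to $o(1)$, while the mass of $U$ stays $o(1)$. At some point both sides of $U$ have mass at least $1/4$. Lemma 1b gives $\liminf D_n>0$, a contradiction.

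*Step 2.* Fix a small $h>0$, and consider the vectors
$$\big(\rho(t+h)-\rho(t),\ \rho(t-h)-\rho(t)\big),\qquad t\pm h\in S.$$
By Step 1, no rational convex combination of them has both coordinates negative. So their convex hull misses the open negative quadrant. Separation gives $q\in[0,1]$ with $q\rho(t+h)+(1-q)\rho(t-h)\ge\rho(t)$ for all such $t$. With $c_h=2(1-2q)/h$, this reads
$$\frac{\rho(t+h)-2\rho(t)+\rho(t-h)}{h^2}-c_h\,\frac{\rho(t+h)-\rho(t-h)}{2h}\ge0 .$$
Let $h\to0$ along a sequence with $c_h\to c\in[-\infty,\infty]$. The two quotients converge to $\rho''$ and $\rho'$ as distributions. If $c$ is finite, then $\rho''-c\rho'\ge0$. Otherwise, division by $|c_h|$ shows that $\rho'$ has one sign. ∎

### 2.2 The exact sample size

Define
$$J=\sup\{j\ge0:\ \rho''-c\rho'\ge j\ \text{ for some real }c\},\qquad\sup\emptyset=0. \tag{1}$$
For given $c$, let $w(s)=(e^{cs}-1-cs)/c^2$, with $w(s)=s^2/2$ if $c=0$. Thus $w''-cw'=1$.

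**Theorem 2** *Let $p=1$ and let $\rho$ be nonmonotone on $S$.*

a. *$J$ is finite, and $\sqrt n\,D_n\to\kappa(J)$. In particular, $D_n=O(n^{-1/2})$ if and only if $J>0$.*

b. *If $J>0$, the supremum in (1) is attained for some $c$. Let $f_*$ be the normal or log-gamma density with $\rho_*=Jw+\mathrm{const}$. Then $D_n(f)\le D_n(f_*)$ for every $n$, and*
$$D_n(f_*)\le\frac{K}{\sqrt{nJ-c^2}}\qquad\text{if } nJ>c^2 .$$

**Discussion.** To keep all ranges at most $\delta$, it suffices to take $n\ge(K^2/\delta^2+c^2)/J$. As $\delta\to0$, the least sufficient sample size is asymptotic to $2K^2/(\pi J\delta^2)$. The proof identifies $J$ with the least observed information per observation at a stationary point of a weighted likelihood.

If $f$ is symmetric, then $-c$ serves in (1) whenever $c$ does, and hence so does $0$. A symmetric density therefore has the rate $n^{-1/2}$ exactly when it is strongly log-concave. (The only symmetric monotone density is the uniform, for which equal observations keep $D_n$ away from zero.)

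Without symmetry, even log-concavity is unnecessary. The function $\rho(t)=e^t-t+\frac12\sin t$ is strictly concave on infinitely many disjoint intervals, yet $\rho''-\rho'\ge1-1/\sqrt2$.

Two more lemmas are needed. Let $m(\nu)=\sup E_\nu|h-E_\nu h|$, the supremum being over bounded 1-Lipschitz $h$. Note that $\Delta_K(\mu)=\Delta_{K/a}(\nu)$ if $\nu$ is the law of $a(\theta-\theta_0)$ under $\mu$.

**Lemma 3** *Let $\varepsilon_n\downarrow0$ and $d_n=\Delta_{\varepsilon_n}(\nu_n)/\varepsilon_n$.*

a. *If $\nu_n\to\nu$ weakly, then $\liminf d_n\ge m(\nu)$.*

b. *If in addition $\sup_n\int e^{\eta|z|}d\nu_n<\infty$ for some $\eta>0$, then $d_n\to m(\nu)$.*

c. *If the $\nu_n$ have densities tending to zero uniformly, then $d_n\to\infty$.*

d. *$m(N_p(0,\Sigma))=\sqrt{2\lambda_{\max}(\Sigma)/\pi}$.*

**Proof:** In $L^1(\nu_n)$, the density of $\nu_n^{\varepsilon h}$ is $1+\varepsilon(h-E_{\nu_n}h)+O(\varepsilon^2)$. This holds for each bounded $h$, and the tilts $\pm\varepsilon_nh$ give a.

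Under b the expansion is uniform over 1-Lipschitz $h$. Half the difference of two such functions is again 1-Lipschitz, so $d_n=m(\nu_n)+O(\varepsilon_n)$. Moreover $|m(\nu_n)-m(\nu)|$ is at most twice the Kantorovich distance between $\nu_n$ and $\nu$, which tends to zero.

For c, fix $r$ and tile $\mathbb R^p$ by cubes of side $10pr$. By averaging over translates of the tiling, we may suppose that the points within $r/2$ of a face have mass at most $1/10$. Remove them. What remains of each cube has uniformly small mass, so the remainders can be collected into two sets as in Lemma 1b. Hence $\liminf d_n\ge r/20$.

For d, let $B$ be a standard Brownian motion in $\mathbb R^p$. By the Clark–Ocone formula, $h(B_1)-Eh(B_1)$ is a stochastic integral with integrand of norm at most 1. It is therefore a real Brownian motion stopped at a time at most 1, and its mean absolute value is at most $\sqrt{2/\pi}$. Scaling gives the upper bound. Truncated linear functions give the lower bound. ∎

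A *design* $Q$ consists of finitely many points $t_i\in S$, at which $\rho$ has second order Taylor expansions, and weights $q_i>0$ with sum 1. Put
$$L_Q(\theta)=\sum q_i\{\rho(t_i+\theta)-\rho(t_i)\},\qquad H_Q=\sum q_i\nabla^2\rho(t_i).$$
The design is *balanced* if $\sum q_i\nabla\rho(t_i)=0$.

**Lemma 4** *Let $Q$ be balanced with $L_Q\ge0$. Suppose that either $H_Q$ is singular, or $\inf_{|\theta|\ge r}L_Q>0$ for every $r>0$. Then $\liminf\sqrt n\,D_n\ge\kappa(\lambda_{\min}(H_Q))$.*

**Proof:** Place $n_i$ observations at $-t_i$, with $|n_i-nq_i|\le1$, and let $V=V_x-V_x(0)$. Fix $k\ge2/\min q_i$. The numbers $n_i-(n-k)q_i$ lie in $[1,k+1]$, so
$$e^{-V(\theta)}\le C\exp\{-(n-k)L_Q(\theta)-\rho(t_1+\theta)\}. \tag{2}$$
Also $V(z/\sqrt n)\to z'H_Qz/2$ for each $z$.

If $H_Q$ is singular, Fatou's lemma gives $\int e^{-V(z/\sqrt n)}dz\to\infty$. The integrand is bounded, so Lemma 3c applies to the law of $\sqrt n\,\theta$.

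Otherwise, (2) gives Gaussian domination on a small ball $|\theta|\le r$ and an exponentially small integral outside it. So $\sqrt n\,\theta$ converges in law to $N(0,H_Q^{-1})$, and Lemma 3a and 3d apply. ∎

**Proof of Theorem 2:** If $\rho''-c_0\rho'\ge0$ holds for no $c_0$, then $J=0$ and Theorem 1 gives the result. Assume that it holds for some $c_0$.

*Step 1. Identification of $J$.* The function $\rho$ is locally Lipschitz, and its right derivative $\psi$ is such that $e^{-c_0t}\psi(t)$ is nondecreasing. So $\psi$ is differentiable on a set $S_0$ of full measure in $S$, and the singular part of $\rho''$ is nonnegative. As $\rho$ is not monotone, $\psi$ takes both signs on $S_0$.

Using designs in $S_0$, put
$$\varphi(a)=\inf\Big\{H_Q:\ \sum q_i\psi(t_i)=a\Big\}.$$
This function is convex, at least $c_0a$, and finite near $0$. If $c$ is a subgradient at $0$, then $\psi'-c\psi\ge\varphi(0)$ on $S_0$. Hence $\rho''-c\rho'\ge\varphi(0)$. Conversely, any inequality as in (1) holds pointwise on $S_0$, and averaging it over a balanced design gives $j\le H_Q$. Thus
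$$J=\varphi(0)=\inf\{H_Q:\ Q\text{ balanced in }S_0\}<\infty,$$
and this $c$ attains (1).

*Step 2. The lower bound.* For such a balanced $Q$, the function $e^{-c\theta}L_Q'(\theta)$ is nondecreasing and vanishes at $0$. So $L_Q$ is nonincreasing to the left of $0$ and nondecreasing to the right. If $H_Q>0$, it is also positive at all small $\theta\ne0$. Lemma 4 therefore applies to every such $Q$, and $\liminf\sqrt n\,D_n\ge\kappa(J)$. From now on let $J>0$.

*Step 3. A contraction.* Let $W=nJw$, and let $\nu$ have density $\phi_*\propto e^{-W}$ and distribution function $F_*$. Fix a possible sample. Write $V=V_x$, and let $\phi$ and $F$ be the density and distribution function of $\mu_x$. Whenever $\phi(t)>0$, and for all $s$ and $\tau$,
$$V(t+s)-V(t)\ge W(s)+V'(t)\,w'(s),\qquad W(\tau+s)-W(\tau)=W(s)+W'(\tau)\,w'(s). \tag{3}$$
The identity is a direct computation. For the inequality, the difference $d(s)$ of its two sides satisfies $d''-cd'\ge0$ where it is finite, and $d(0)=d'(0+)=0$. So $d\ge0$.

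Given $t$, choose $\tau$ with $F_*(\tau)=F(t)$. Note that $w'(s)$ has the sign of $s$. If $V'(t)\ge W'(\tau)$, then (3) gives $V(t+s)-V(t)\ge W(\tau+s)-W(\tau)$ for all $s>0$. Integrating the negative exponentials,
$$\frac{1-F(t)}{\phi(t)}\le\frac{1-F_*(\tau)}{\phi_*(\tau)} .$$
If $V'(t)\le W'(\tau)$, integration over $s<0$ gives $F(t)/\phi(t)\le F_*(\tau)/\phi_*(\tau)$ instead. In both cases $\phi(t)\ge\phi_*(\tau)$. Hence $F^{-1}\circ F_*$, which carries $\nu$ to $\mu_x$, has derivative at most 1.

*Step 4. Conclusion.* In the model $f_*$, every $\mu_x$ is a translate of $\nu$. So Lemma 1a gives $D_n(f)\le\Delta_K(\nu)=D_n(f_*)$.

We have $nw(z/\sqrt n)\to z^2/2$, and $nw(z/\sqrt n)\ge|z|-1$ once $n\ge c^2$. Lemma 3b and 3d then give $\sqrt n\,\Delta_K(\nu)\to\kappa(J)$. This proves a.

Finally, the spectral gap of $\mathcal Lu=u''-W'u'$ is at least $\inf\{-(\mathcal Lu)'/u'\}$ for any smooth $u$ with $u'>0$ (Chen and Wang, 1997). For $u'=e^{-ct}$ this ratio equals $W''-cW'-c^2=nJ-c^2$. Lemma 1c completes the proof. ∎

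### 2.3 The price of uniformity

Fix $0<\alpha<1$. The subuniform counterpart of $D_n$ is
$$D_{n,\alpha}=\inf_C\ \sup_{x\in C}\Delta_K(\mu_x),$$
where $C$ must have marginal probability at least $1-\alpha$ under every prior in the class.

**Corollary 1** *In Theorem 2, let $J>0$, and let $f$ be absolutely continuous on $\mathbb R$ with finite Fisher information $I$. Then $\sqrt n\,D_{n,\alpha}\to\kappa(I)$. Hence the ratio of the uniform to the subuniform sample size tends to $I/J$ as the permitted range tends to zero. Moreover $I\ge J$, with equality if and only if $f$ is a translate of $f_*$.*

**Discussion.** The normal and log-gamma families are exactly the location families that are one-parameter exponential families (Ferguson, 1962). Among the models of the corollary, they are thus the only ones where protection against all data is asymptotically free. Table 1 gives some values of $I/J$.

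**Proof:** The statistic $\Delta_K(\mu_X)$ is translation invariant, hence ancillary. So $D_{n,\alpha}$ is its $(1-\alpha)$-quantile under $\theta=0$.

The model is differentiable in quadratic mean (Lehmann and Romano, 2005, Corollary 12.2.1), and the empirical distribution function provides uniformly consistent tests. So the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1) applies to any one prior in the class. The centered posterior, scaled by $\sqrt n$, tends to $N(0,1/I)$ in variation, in probability. The same holds for $\mu_X$, because $D_n\to0$. Step 3 above supplies bounded exponential moments. Lemma 3b, applied along almost surely convergent subsequences, gives $\sqrt n\,\Delta_K(\mu_X)\to\kappa(I)$ in probability.

Let $\omega$ be the nonnegative measure $\rho''-c\rho'-J$. For $a<b$ in $S$,
$$\int_{(a,b]}e^{-\rho}\,d\omega=\big[(\psi+c)e^{-\rho}\big]_a^b+\int_a^b(\psi^2-J)e^{-\rho}.$$
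At each end of $S$ we have $\rho\to\infty$. Also $\liminf|\psi|e^{-\rho}=0$ there, since otherwise $I<\infty$ would make $|\psi|$ integrable near that end. It follows that $I-J=\int e^{-\rho}d\omega\ge0$.

Equality means that $\rho=Jw+\beta_1w'+\beta_0$ on $S$ for some constants $\beta_0,\beta_1$. Then $S=\mathbb R$. Integrability forces $J+c\beta_1>0$, so $\beta_1=Jw'(\tau)$ for some $\tau$. By the identity in (3), $\rho=Jw(\cdot+\tau)+\mathrm{const}$. ∎

## 3 Nonregular cases

By Theorem 2, only monotone densities can have $D_n=o(n^{-1/2})$.

**Theorem 3** *Let $p=1$, let $\rho$ be monotone on $S$, and let $\lambda$ be the essential infimum over $S$ of its absolute pointwise derivative. Then*
$$nD_n\to\frac{2K}{e\lambda},$$
*the limit being infinite if $\lambda=0$. If $\lambda>0$ and $f_*$ is the exponential density of rate $\lambda$, then $D_n(f)\le D_n(f_*)\le2K/(n\lambda)$ for every $n$.*

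**Discussion.** On the logarithmic scale, $U[0,\theta]$ is the exponential model with $\lambda=1$. Formula (23) of DasGupta and Mukhopadhyay, for Pareto indices that differ by $2K$, is asymptotic to $2K/(en)$. So their one-parameter family of priors produces, to first order, the same range as the whole Lipschitz class. Their two likelihoods are also least favorable, in the sense of Theorems 2b and 3.

**Lemma 5** *The standard exponential distribution has $m=2/e$.*

**Proof:** Truncations of $h(y)=y$ give $m\ge2/e$. For a general $h$, let $A=\{u\in(0,1):h(-\log u)>Eh\}$, let $a$ be its length, and put $G(u)=\int_0^u(1_A-a)$. Integration by parts gives
$$E|h-Eh|=2\int_0^1h(-\log u)\,G'(u)\,du\le2\int_0^1\frac{|G(u)|}{u}\,du .$$
On a component $(s,s+\ell)$ of $\{G\ne0\}$ we have $|G(s+\ell v)|\le\ell\min\{(1-b)v,\ b(1-v)\}$, where $b$ is $a$ or $1-a$. Since $s+\ell v\ge\ell v$, this component contributes at most
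$$\ell\int_0^1\frac{\min\{(1-b)v,\ b(1-v)\}}{v}\,dv=\ell\,b\log\frac1b\le\frac\ell e$$
to the last integral. The lengths $\ell$ sum to at most 1. ∎

**Proof of Theorem 3:** By reflection, assume that $\rho$ is nondecreasing. Then $S$ has a finite left end $t_0$, and $\rho(t_0+)$ is finite.

Let $\lambda>0$. For $s>0$ we have $V_x(t+s)-V_x(t)\ge n\lambda s$. In the notation of Step 3 above, this gives $1-F\le\phi/(n\lambda)$. So the map $y\mapsto F^{-1}(1-e^{-n\lambda y})$ is 1-Lipschitz, and it carries the exponential law of rate $n\lambda$ to $\mu_x$. Lemma 1a gives $D_n(f)\le D_n(f_*)$. That exponential law has Poincaré constant $4/(n\lambda)^2$, so Lemma 1c gives the explicit bound. Lemmas 3b and 5 give $nD_n(f_*)\to2K/(e\lambda)$.

For the lower bound, take any $t_1\in S$ at which $l=\rho'(t_1)$ exists. Put one observation at $-t_0$ and the others at $-t_1$. Then $z=n\theta$ has density proportional to
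$$\exp\big[-\rho(t_0+z/n)-(n-1)\{\rho(t_1+z/n)-\rho(t_1)\}\big],\qquad z>0 .$$
This function is bounded, and tends to a positive multiple of $e^{-lz}$. If $l=0$, Fatou's lemma and Lemma 3c give $nD_n\to\infty$.

If $l>0$, then $\rho(t_1+\theta)-\rho(t_1)\ge l\min(\theta,r)/2$ for some $r>0$ and all $\theta>0$. This gives domination for $z\le nr$ and an exponentially small integral beyond. So $z$ converges in law to the exponential of rate $l$, and $\liminf nD_n\ge2K/(el)$. Let $l$ approach $\lambda$. ∎

## 4 The multivariate case

### 4.1 The limit in $p$ dimensions

In this section $f$ is positive and $C^2$ on $\mathbb R^p$. Call $c:\mathbb R^p\to\mathbb R^p$ a *multiplier of level $j\ge0$* if it is positively homogeneous of degree two and
$$v'\nabla^2\rho(t)\,v-c(v)\cdot\nabla\rho(t)\ge j|v|^2\qquad\text{for all }t,v. \tag{4}$$
Let $J$ be the supremum of the levels of all multipliers. Let $J_*$ be the supremum over multipliers that are Lipschitz on the unit sphere. As before, $\sup\emptyset=0$.

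Since $\rho$ tends to infinity, $0$ is interior to the convex hull of the range of $\nabla\rho$. The subgradient argument of Step 1 in Theorem 2, applied to each unit vector $v$, therefore gives
$$J=\max\big(0,\ \inf\{\lambda_{\min}(H_Q):\ Q\text{ balanced}\}\big). \tag{5}$$

**Theorem 4** *For every such $f$,*
$$\kappa(J)\le\liminf\sqrt n\,D_n\le\limsup\sqrt n\,D_n\le\kappa(J_*).$$

**Discussion.** In each of the following cases $J_*=J$, so the limit is $\kappa(J)$.

a. *Symmetric densities.* As on the line, one may take $c=0$. The rate $n^{-1/2}$ holds exactly when $f$ is strongly log-concave. For the standard normal the limit is $K\sqrt{2/\pi}$ in every dimension.

b. *Independent components.* Let $\rho(t)=\sum_k\rho_k((At)_k)$, where $A$ is invertible and $\rho_k$ has constants $J_k>0$ and $c_k$ in (1). The multiplier $c(v)=A^{-1}(c_k(Av)_k^2)_k$ has level $\lambda_{\min}(A'\,\mathrm{diag}(J_k)\,A)$. Products of balanced designs show that no higher level is possible.

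c. *A curved ridge.* Up to a constant, let $\rho(t)=t_1^2/2+t_1^4/6+(t_2+t_1^2/2)^2$. With $c(v)=(0,v_1^2)$, the left side of (4) is
$$(1+2t_1^2)v_1^2+2(v_2+t_1v_1)^2\ge|v|^2 .$$
The design concentrated at the origin shows that $J=1$. So the limit is the same as for the standard normal. Yet $f$ has nonconvex level sets, since $\rho(\pm s,-1)<\rho(0,-1)$ for small $s\neq0$.

The upper bound does not come from a normal approximation. Extreme data may make $\mu_x$ arbitrarily thin in some directions and far from normal. We show instead that all its scaling limits are limits of strongly log-concave measures.

**Proof of Theorem 4:**

*Step 1. The lower bound.* Let $t_1,t_2$ realize the diameter of the compact set of minimizers of $\rho$, and let $Q_0$ give them equal weights. If $L_{Q_0}(\theta)=0$, then $|t_2-t_1\pm\theta|\le|t_2-t_1|$, so $\theta=0$. Thus $Q_0$ is balanced and $L_{Q_0}>0$ off the origin. If $H_{Q_0}$ is singular, Lemma 4 gives the bound.

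Otherwise fix $j>J$. By (5), after mixing with $Q_0$ if necessary, there is a balanced $Q$ with $0<\lambda_{\min}(H_Q)<j$. If $L_Q\ge0$, mix in a little more of $Q_0$. Lemma 4 then gives $\liminf\sqrt n\,D_n\ge\kappa(j)$.

Suppose instead that $L_Q(\theta_1)<0$ for some $\theta_1$. Choose $r$ with $L_Q>0$ on $0<|\theta|\le2r$. Let the sample $y$ have entries $-t_i$ from $Q$, in proportions close to the weights, and let $z$ be the two point sample obtained likewise from $Q_0$. For $y$, the origin beats the shell $\{r\le|\theta|\le2r\}$, and $\theta_1$ beats $\{|\theta|\le2r\}$. For $z$, the origin beats $\{|\theta|\ge r\}$.

Along the path of Lemma 2 from $z^{(n)}$ to $y^{(n)}$, the mass passes from inside the shell to outside it, while the shell has mass $o(1)$. By Lemma 1b, $\liminf D_n>0$. So the bound $\kappa(j)$ holds in this case too. Let $j\downarrow J$.

For the upper bound, fix a Lipschitz multiplier of level $j>0$ and any sequence of samples. Let $\hat\theta$ minimize $V_x$, and put
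$$\varepsilon=n^{-1/2},\qquad V(z)=V_x(\hat\theta+\varepsilon z)-V_x(\hat\theta).$$
Let $\nu_n$ have density proportional to $e^{-V}$. By (4),
$$v'\nabla^2V\,v-\varepsilon\,c(v)\cdot\nabla V\ge j|v|^2. \tag{6}$$
Below, $n$ is large and no constant depends on the sample.

*Step 2. Descent.* By (6), the eigenvalues of $\nabla^2V$ are at least $j/2$ on the set $G=\{|\nabla V|\le1\}$. Every trajectory of $\dot z=-\nabla V$ enters $G$, and until it does, $V$ falls by at least the arc length travelled. A time $t$ after entry, $|\nabla V|\le e^{-jt/2}$. So the trajectory converges after a further length of at most $2/j$ and a further fall of at most $1/j$.

Every critical point is a nondegenerate local minimum. The basins of these points are open and partition $\mathbb R^p$, so the origin is the only one. It follows that
$$|z|\le V(z)+2/j. \tag{7}$$
It also follows that, for any $b>0$, each $z$ is within distance $b$ of a point where $V\le\max(V(z)-b,\ 1/j)$.

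*Step 3. Midpoints.* Fix $R$. For $|v|\le2R$, solve $\ddot\gamma_v=-\varepsilon c(\dot\gamma_v)$ on $[-1,1]$, with $\gamma_v(0)=0$ and $\dot\gamma_v(0)=v$. As $c$ is locally Lipschitz, Gronwall's inequality shows that $v\mapsto\dot\gamma_v(s)-v$ has Lipschitz constant $O(\varepsilon)$. This map vanishes at $v=0$.

By the contraction principle, for each $|h|\le R$ there is a unique such $v$ with $\gamma_v(1)-\gamma_v(-1)=2h$. The function $a(h)=-\frac12\{\gamma_v(1)+\gamma_v(-1)\}$ vanishes at $0$ and has Lipschitz constant $O(\varepsilon)$. For $|y-z|\le2R$, define
$$M(y,z)=\frac{y+z}2+a\Big(\frac{z-y}2\Big).$$
With $h=(z-y)/2$, the curve $M(y,z)+\gamma_v$ runs from $y$ to $z$. By (6), the second derivative of $V$ along it is at least $j|\dot\gamma_v|^2$. Hence
$$V(M(y,z))\le\frac{V(y)+V(z)}2-\frac j8\,(1-O(\varepsilon))\,|y-z|^2 . \tag{8}$$

*Step 4. Exponential moments.* Let $\Lambda(s)$ be the volume of $\{V\le s\}$. Tile $\mathbb R^p$ by cubes of diameter $b$. Any point lies within distance $2b$ of at most $N$ cubes, where $N$ depends only on $p$. Take $b=4\log(3^pN)$, $R=b$ and $s_0=b+1/j$.

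Let $s\ge s_0$, and let $P$ be a cube that meets $\{V\le s\}$. By Step 2 there is a point $z_P$ with $V(z_P)\le s-b$ that is within $2b$ of every point of $P$. By (8), the map $y\mapsto M(y,z_P)$ sends $P\cap\{V\le s\}$ into $\{V\le s-b/2\}$. It multiplies distances by at least $1/3$ and moves points by at most $2b$. Summing over the cubes,
$$\Lambda(s)\le3^pN\,\Lambda(s-b/2)=e^{b/4}\Lambda(s-b/2).$$
By induction, $\Lambda(s)\le e^{s/2}\Lambda(s_0)$ for all $s\ge0$. Consequently $\int e^{-3V/4}\le3\Lambda(s_0)$, whereas $\int e^{-V}\ge e^{-s_0}\Lambda(s_0)$. Together with (7), this bounds $\int e^{|z|/4}d\nu_n$ uniformly.

*Step 5. The limits.* By Step 4 and Lemma 3b, it remains to show that $m(\nu)\le\sqrt{2/(\pi j)}$ whenever $\nu$ is the weak limit of a subsequence of $\nu_n$.

Put $\sigma_n=e^{j|z|^2/2}\nu_n$ and $\sigma=e^{j|z|^2/2}\nu$, and let $e^{-U}$ be the density of $\sigma_n$. By (8), uniformly on bounded sets,
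$$U(M(y,z))\le\tfrac12\{U(y)+U(z)\}+O(\varepsilon). \tag{9}$$
Fix $y,z$ and $r,\delta>0$. Let $A$ and $B$ be the open balls of radius $r+\delta$ about $y$ and $z$. Let $C$ be the closed ball of radius $r+2\delta$ about $(y+z)/2$.

Let $(Y,Z)$ be the optimal quadratic coupling of $\sigma_n(\cdot\,|A)$ and $\sigma_n(\cdot\,|B)$, and write $\mathcal H$ for differential entropy. By McCann (1997), $T=(Y+Z)/2$ has a density, and $\mathcal H(T)\ge\frac12\{\mathcal H(Y)+\mathcal H(Z)\}$.

Any two pairs in the support of the coupling satisfy $(y_1-y_2)\cdot(z_1-z_2)\ge0$. This says that $(Z-Y)/2$ is a 1-Lipschitz function of $T$. So $M=M(Y,Z)$ is obtained from $T$ by adding an $O(\varepsilon)$-Lipschitz function of $T$, and the change of variables formula gives $\mathcal H(M)=\mathcal H(T)+O(\varepsilon)$.

For large $n$ we have $M\in C$. By Jensen's inequality and (9),
$$\begin{aligned}\log\sigma_n(C)&\ge\mathcal H(M)-EU(M)\\&\ge\tfrac12\{\mathcal H(Y)-EU(Y)\}+\tfrac12\{\mathcal H(Z)-EU(Z)\}-O(\varepsilon)\\&=\tfrac12\log\sigma_n(A)+\tfrac12\log\sigma_n(B)-O(\varepsilon).\end{aligned}$$
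Let $n\to\infty$ and then $\delta\to0$. This shows that $u_r(z)=\sigma\{\zeta:|\zeta-z|\le r\}$ is midpoint log-concave. Being upper semicontinuous, it is log-concave.

Caffarelli (2000) proved that a probability measure with a log-concave density relative to a normal law is a 1-Lipschitz image of that law. By Lemma 3d, the probability measure with density proportional to $u_r(z)e^{-j|z|^2/2}1_{\{|z|\le k\}}$ therefore has $m\le\sqrt{2/(\pi j)}$. These measures approach $\nu$ weakly as $r\to0$ and then $k\to\infty$ through radii of $\nu$-null spheres. Since $m$ is a supremum of weakly continuous functionals, $\nu$ obeys the same bound. ∎

### 4.2 Observed information is not enough

On the line, $J>0$ implies uniform robustness. In the plane it does not.

**Theorem 5** *There is a positive $C^2$ density on $\mathbb R^2$, tending to zero at infinity, with $J\ge1/8$ and $D_n\ge\min(K,1)/20$ for every $n\ge2$.*

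**Discussion.** In this model, every stationary point of every likelihood has observed information at least $n/8$ in all directions. The posterior nevertheless fails to concentrate. It lies along a thin horn, whose growing width makes up for the falling height of the likelihood. Step 4 above excludes this when the multiplier is Lipschitz.

**Proof of Theorem 5:** Write $t=(s,y)$ and $\sigma=\mathrm{sgn}(v_1v_2)$, and take $c(v)=(0,-\sigma v_1^2)$. The left side of (4) is then $\mathcal A\rho$, where $\mathcal A\varphi=v'\nabla^2\varphi\,v+\sigma v_1^2\,\partial_y\varphi$.

*Step 1. The building blocks.* Let $\rho_1=e^{s^2+y}+e^{s^2-y}$. Then
$$\mathcal Ae^{s^2\pm y}\ge e^{s^2\pm y}\{(2sv_1\pm v_2)^2+v_1^2\}\ge\frac{e^{s^2\pm y}\,|v|^2}{8(1+s^2)} .$$
One of the two exponentials is at least $1+s^2$, so $\mathcal A\rho_1\ge|v|^2/8$.

Next let $\beta$ be smooth, with $\beta'\ge\eta>0$ and $|\beta''|\le1$. Let $A\ge2/\eta^2$ and $b>0$, and put $\varphi_\pm=\exp[A\{\pm y-\beta(s)-b\}]$. Then
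$$\mathcal A\varphi_\pm=A\varphi_\pm\{A(\pm v_2-\beta'v_1)^2-\beta''v_1^2\pm\sigma v_1^2\}.$$
This is nonnegative if $\pm\sigma=1$. Otherwise $\pm v_1v_2\le0$, the square is at least $\eta^2v_1^2$, and it is again nonnegative. So adding $\varphi_++\varphi_-$ to $\rho$ preserves (4).

*Step 2. One sample size.* Let $n\ge2$. Given $\rho_{n-1}\ge\rho_1$ and $b$, let the sample $x^n$ consist of $(0,b)$, $(0,-b)$ and $n-2$ zeros. Let $\ell(s,y)$ be its likelihood under $\rho_{n-1}$. This function is positive, continuous and at most $\exp(-2e^{s^2})$.

Put $\rho_n=\rho_{n-1}+\varphi_++\varphi_-$ with $\beta=\tau\beta_0$. As $A\to\infty$, the likelihood of $x^n$ under $\rho_n$ tends in $L^1$ to $\ell\,1_{\{|y|<\beta(s)\}}$. If then $\tau\to0$, the marginal law of $s$ tends to the law with density proportional to $\ell(s,0)\max(\beta_0(s),0)$.

Suppose first that $\beta_0$ equals $1$ below a large number $s_1$, and a suitable larger constant above it. This limit law then gives mass more than $0.4$ to each of $\{s\le s_1-1\}$ and $\{s\ge s_1\}$. Smoothing the step and adding a small multiple of $s$ preserves this, and gives $\inf\beta_0'>0$ with $\beta_0''$ bounded. So for small $\tau$ and then large $A$, Step 1 applies, and $\mu_{x^n}$ gives mass more than $0.4$ to two sets at distance 1.

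*Step 3. All sample sizes.* At stage $n$, first choose $R\ge n$ and set $b=R+2$. In Step 2, also require $|\beta|\le1$ on $[-R,R]$. Then $\varphi_\pm\to0$ in $C^2([-R,R]^2)$ as $A\to\infty$.

Adding $\varphi_\pm$ can only decrease a likelihood. By taking $R$ large, and finally $A$ large, we can therefore arrange that:

- $\varphi_++\varphi_-$ has $C^2$ norm at most $2^{-n}$ on $[-R,R]^2$;
- each earlier measure $\mu_{x^k}$, $k<n$, changes by at most $2^{-n}/10$ in variation.

The limit $\rho=\lim\rho_n$ is $C^2$, is at least $\rho_1$, and satisfies $\mathcal A\rho\ge|v|^2/8$. Add a constant to make $e^{-\rho}$ a density. In this model each $\mu_{x^n}$ gives mass at least $0.3$ to two sets at distance 1. Lemma 1b completes the proof. ∎

## 5 Summary

On the line, the sample size that keeps every posterior probability within a range $\delta$, for all data, is asymptotic to $2K^2/(\pi J\delta^2)$ for nonmonotone densities with $J>0$. It is asymptotic to $2K/(e\lambda\delta)$ for monotone densities with $\lambda>0$. The normal, log-gamma and exponential models are least favorable at every sample size.

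Two matters are left open. When $J$ or $\lambda$ vanishes, we show that the corresponding rate fails, but we do not find the slower rate that may replace it. For $p\ge2$ and $J_*<J$, Theorem 4 gives only bounds, and Theorem 5 shows that the answer cannot then depend on $J$ alone.

## 6 Appendix

**Table 1.** The asymptotic ratio of the uniform to the subuniform sample size.

| Model | $\rho(t)$, up to a constant | $J$ | $I$ | $I/J$ |
|---|---|---|---|---|
| Normal | $t^2/2$ | $1$ | $1$ | $1$ |
| Log-gamma | $e^t-at$ | $a$ | $a$ | $1$ |
| Gamma, shape $a>2$ | $t-(a-1)\log t$ | $1/(a-1)$ | $1/(a-2)$ | $(a-1)/(a-2)$ |
| Squared cosine | $-2\log\cos t$ | $2$ | $4$ | $2$ |

For the logistic, double exponential and Student densities, $J=0$.

## References

[1] ASSOULINE, R. (2022). Brunn–Minkowski inequalities for sprays on surfaces. arXiv:2211.04585.

[2] BARCZY, M. and PÁLES, Zs. (2022). Existence and uniqueness of weighted generalized $\psi$-estimators. arXiv:2211.06026.

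[3] BRASCAMP, H. J. and LIEB, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, **22**, pp. 366–389.

[4] CAFFARELLI, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, **214**, pp. 547–563.

[5] CHEN, M.-F. and WANG, F.-Y. (1997). Estimation of spectral gap for elliptic operators. *Trans. Amer. Math. Soc.*, **349**, pp. 1239–1267.

[6] DASGUPTA, A. and MUKHOPADHYAY, S. (1992). Uniform and subuniform posterior robustness: the sample size problem. Technical Report 92-20C, Dept. of Statistics, Purdue University.

[7] DIACONIS, P. and FREEDMAN, D. (1990). On the uniform consistency of Bayes estimates for multinomial probabilities. *Ann. Statist.*, **18**, pp. 1317–1327.

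[8] FERGUSON, T. S. (1962). Location and scale parameters in exponential families of distributions. *Ann. Math. Statist.*, **33**, pp. 986–1001.

[9] FREEDMAN, D. and DIACONIS, P. (1982). On inconsistent M-estimators. *Ann. Statist.*, **10**, pp. 454–461.

[10] JOHANSEN, S. (1972). A representation theorem for a convex cone of quasi convex functions. *Math. Scand.*, **30**, pp. 297–312.

[11] LEHMANN, E. L. and ROMANO, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer, New York.

[12] LEY, C., REINERT, G. and SWAN, Y. (2017). Distances between nested densities and a measure of the impact of the prior in Bayesian statistics. *Ann. Appl. Probab.*, **27**, pp. 216–241.

[13] McCANN, R. J. (1997). A convexity principle for interacting gases. *Adv. Math.*, **128**, pp. 153–179.

[14] MUKHOPADHYAY, S. and DASGUPTA, A. (1997). Uniform approximation of Bayes solutions and posteriors: frequentistly valid Bayes inference. *Statist. Decisions*, **15**, pp. 51–73.

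[15] SMITH, J. Q. and RIGAT, F. (2008). Isoseparation and robustness in finite parameter Bayesian inference. CRiSM Paper 07-22, University of Warwick.

[16] VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
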